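# Understanding Ensemble Size in Adversarial Defense

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble of adversarially trained networks is often more robust than a single network. Existing explanations cover two networks, under assumptions on how they err, or ensembles at least as large as the input dimension. We determine what happens in between. Consider ReLU networks with $W$ parameters, $L$ layers and $d$ inputs, under $L_\infty$ attacks of any strength. We prove that the average of $N\ge4$ networks, each trained on a random half of $n$ examples, has expected adversarial risk

$$O\Big(\text{robust training error}+\frac{WL\log W}{n}\Big(1+\frac{dL}{N}\Big)\Big).$$

The training algorithm is arbitrary, and no bound on weights, curvature or numerical precision is needed. At fixed depth the rate is tight up to the logarithm, while the max combiner can fail to improve on a single network. The proof rests on a new geometric fact: if $N$ independent copies of a random polytope tend to intersect, then a short list of flats of dimension $O(d/N)$ tends to meet it. For classes of VC dimension $V\gtrsim\log N$ and attack sets of size $k$, we determine the minimax risk of $N$-member averages on robustly realizable data as $\Theta(\min\{1,V(1+\log k/N)/n\})$.

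## 1 Introduction

Small changes to an input can alter the prediction of a neural network. For a classifier $\mathbf f$ that outputs class scores, this vulnerability is measured by the adversarial risk

$$R(\mathbf f)=\Pr_{(x,y)\sim\mathcal D}\Big[\exists z\in\mathcal B(x):\ f_y(z)\le\max_{c\ne y}f_c(z)\Big],\tag{1}$$

where $\mathcal B(x)$ is the set of inputs available to the attacker. Adversarial training [14] can make the empirical version of (1) small while the risk itself stays large [19].

Combining several adversarially trained networks helps in practice [8, 11, 18, 20]. Deng and Mu [8] asked why. They proved that two multilayer perceptrons (MLPs) of bounded curvature have a smaller loss than one on close pairs of examples with different labels, provided that each is often right and errs only mildly. They left larger ensembles and weaker network assumptions for future work. Their experiments also favor the average combiner over the max combiner, which their theorem does not distinguish.

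Recent work shows that a sufficiently large ensemble removes the statistical cost of robustness altogether [12, 16]. The required size is of the order of the dual VC dimension, which for MLPs is at least the input dimension $d$. Practical ensembles are far smaller: the experiments of [8] have $N=8$ and $d=3072$. When $N<d$, the attacker has enough free coordinates to address every member separately, so it is unclear whether any gain should remain.

We show that the gain is gradual. **The part of the generalization bound caused by the attack is divided by $N$.** Our contributions are as follows.

1. Theorem 4.1 proves this for ReLU MLPs with arbitrary real weights, any training algorithm and continuous $L_\infty$ attacks.
2. Theorem 5.1 shows that the rate is tight at fixed depth, up to one logarithm. It also separates the average combiner from single networks and from the max combiner.
3. Theorem 5.2 gives the minimax rate for general classes and finite attack sets, up to absolute constants. Independent training attains it, so joint training cannot improve its order.

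## 2 Related Work

**Adversarial Generalization:** The VC dimension of the robust loss can be much larger than that of the class [7], and some VC classes cannot be robustly learned by returning one of their members [17]. For attack sets of size $k$, a single classifier that fits the data has risk $\tilde O(V\log k/n)$ [2].

**Ensemble Adversarial Defense:** ADP [18] and DVERGE [20] promote diversity among members, and iGAT [8] distributes adversarial examples among them. The closest theoretical results concern bagging [5]. Montasser [16] and Hanneke and Shaeiri [12] obtain the rate $V/n$ for arbitrary attack sets. Both analyze an idealized vote over all subsamples and then approximate it uniformly, which takes at least order $d^*$ members, where $d^*$ is the dual VC dimension. Montasser also proves that, for unrestricted classes and attacks, fewer than $d^*$ training calls may fail at every sample size. Our bounds apply where uniform approximation of the vote is impossible. We use the subsampling scheme and the leave-one-out counting argument of [12], with the second-moment idea of [1, 16]. Their single witness per example is replaced here by a list of points or flats.

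**Geometric Tools:** Flats that meet many members of an intersecting convex family are studied in [15], in fixed dimension. We need control as the dimension grows. Our proof uses maximum-volume bases [13], the sampling identity of [9], and leverage scores under uniform sampling [6]. The layerwise counting argument and the storage of many bits in one weight follow [3].

## 3 Notations and Preliminaries

A base classifier $\mathbf h$ maps an input to a probability vector over the labels $[C]$. It comes with a set of *weak pairs* $(z,y)$, outside of which $h_y(z)\ge3/4$. For a *hard* classifier, whose outputs are one-hot, the weak pairs are the misclassified ones. We say that $\mathbf h$ *fits* $(x,y)$ if no pair $(z,y)$ with $z\in\mathcal B(x)$ is weak. A distribution is *realizable* by a class if some member fits almost every example.

The *average combiner* is $\mathbf h_e=\frac1N\sum_i\mathbf h^i$, which is a vote when the members are hard. A *weighted average* is any convex combination. The *max combiner* is the coordinatewise maximum. A *flat* is an affine subspace. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and we make the usual measurability assumptions.

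We use four standard facts. Signs take values in $\{-,0,+\}$.

- **(F1)** A set family of VC dimension $V\ge1$ has at most $(eM/V)^V$ traces on $M\ge V$ points (Sauer's lemma).
- **(F2)** $M$ affine functions on $\mathbb R^q$ attain at most $\sum_{i\le q}2^i\binom Mi\le(2M+1)^q$ sign vectors.
- **(F3)** $M$ polynomials of degree at most $\Delta\ge1$ in $p$ variables attain at most $(8e\Delta M)^p$ sign vectors [10].
- **(F4)** The signs of all minors of a real matrix $A$ determine the set of sign vectors attained by $Av$ [4, Chapter 3].

## 4 An Error Theory for Ensembles of Any Size

The following theorem is our main result.

**Theorem 4.1.** *Let the base classifiers be MLPs satisfying Assumption 4.2, and let $\mathcal B(x)=\{z:\|z-x\|_\infty\le\varepsilon\}$ with $\varepsilon>0$. For every distribution, every training algorithm, and all $n\ge1$ and $N\ge4$, the ensemble of Definition 4.3 satisfies*

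$$\mathbb E\,R(\mathbf h_e)=O\Big(\tau_n+\frac{WL\log W}{n}\Big(1+\frac{dL}{N}\Big)\Big).\tag{2}$$

**Assumption 4.2 (MLP Requirement).** The networks share a layered architecture with $d$ inputs, $L-1$ hidden ReLU layers and an affine output layer with logits $o_1,\dots,o_C$. The numbers of parameters, units and inputs are each at most $W$, where $W\ge2$. The parameters are arbitrary reals. A pair $(z,y)$ is weak when the margin

$$\mu_{\mathbf h}(z,y)=o_y(z)-\max_{c\ne y}o_c(z)$$

is at most $\kappa$. The output is either the one-hot vector of a largest logit, with $\kappa=0$, or the softmax of the logits, with $\kappa=\ln(3(C-1))$.

**Definition 4.3 (Bagged Ensemble).** A training algorithm is any map, possibly randomized, from finite samples to base classifiers. A *bag* keeps each example of a sample independently with probability $1/2$. Given $n$ independent examples from $\mathcal D$, draw $N$ independent bags, train independently on each, and average the outputs. The *robust training error* is

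$$\tau_n=\frac{2}{n+1}\,\mathbb E\big[\text{number of examples in the bag that the trained classifier does not fit}\big],$$

where this bag is drawn from $n+1$ independent examples.

**Assumption Discussion.** Nothing is assumed about the members outside their training data. In particular, they need not be diverse, smooth or calibrated. If the algorithm fits its bag, then $\tau_n=0$. The quantity $WL\log W$ is the standard VC bound for these networks without an attacker [3]. The second summand in $1+dL/N$ is therefore the price of the attack. It decreases as $1/N$, although all members share the same $n$ examples.

## 5 Optimality of the Ensemble Mechanism

### 5.1 Single Networks, Averages and the Max Combiner

**Theorem 5.1.** *Consider fully connected two-class MLPs with $L\ge6$ layers and hidden width $w$, where $4d\le w\le2^{d/8}$, under $L_\infty$ attacks of strength $\varepsilon>0$. For each $N\ge1$ there is a family $\mathcal H_N$ of such networks with the following properties, for either output type and every $n$.*

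1. *Every learner returning a weighted average of $N$ members of $\mathcal H_N$ has expected risk $\Omega(\min\{1,w^2(1+d/N)/n\})$ on some distribution realizable by $\mathcal H_N$.*
2. *Every learner returning one member of $\mathcal H_1$, or the max combination of any number of its members, has expected risk $\Omega(\min\{1,w^2d/n\})$ on some distribution realizable by $\mathcal H_1$.*

At fixed depth $W=\Theta(w^2)$. An algorithm that returns a fitting member of $\mathcal H_N$ has $\tau_n=0$, so (2) is tight up to the factor $\log W$. On $\mathcal H_1$, for $n\ge w^2d$, averaging improves the worst-case risk by a factor $\Omega(\min\{N,d\}/\log W)$. This improvement holds over every way of selecting a single member and every way of training a max-combined ensemble.

### 5.2 General Classes and Joint Training

For finite attack sets, which include all attacks on quantized images, no logarithmic gap remains.

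**Theorem 5.2.** *Let $V,k,n\ge1$ and $N\ge4$ be integers.*

1. *Suppose that $|\mathcal B(x)|\le k$ for all $x$, and that the weak-pair sets of the base classifiers have VC dimension at most $V$. For every distribution and training algorithm, the bagged ensemble satisfies*
$$\mathbb E\,R(\mathbf h_e)=O\Big(\tau_n+\frac Vn\Big(1+\frac{\log k}{N}\Big)\Big).$$
2. *Suppose that $V\ge6\lceil\log_2(2N)\rceil$. There are attack sets of size at most $k$ and a class of hard binary classifiers of VC dimension at most $V$ for which every learner returning a weighted average of $N$ members has expected risk*
$$\Omega\Big(\min\Big\{1,\frac Vn\Big(1+\frac{\log k}{N}\Big)\Big\}\Big)$$
*on some realizable distribution.*

Some condition relating $V$ and $N$ is needed in part 2, because $d^*<2^{V+1}$ and ensembles of that order remove the dependence on $k$ [16]. The learner in part 2 may use diversity penalties, attacks on the whole ensemble and unlimited computation. Without an attacker ($k=1$), the rate does not depend on $N$. The benefit of adding members is thus specific to adversarial defense.

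## 6 Conclusion, Limitation and Future Work

Averaging $N$ adversarially trained classifiers divides the worst-case statistical price of the attack by $N$. For MLPs this holds without smoothness assumptions, and the max combiner has no comparable guarantee.

The results describe worst-case scaling in expectation. Their constants are large, including the one multiplying $\tau_n$, so they give no numerical certificate for an ensemble of eight networks. Theorem 5.1 restricts the learner to a subfamily of the architecture and does not settle the dependence on depth. Our geometric argument uses the polyhedral shape of the attack set, so continuous $L_2$ attacks remain open. Finally, the lower bounds leave room for joint training to help on particular datasets.

# Appendix

## A Proof of Theoretical Results

We first sketch the upper bounds. If the average fails at $(z,y)$, then $h_{e,y}(z)\le1/2$. Hence this pair is weak for at least

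$$r=\lceil N/3\rceil\ge2\tag{3}$$

members. We show that, if $r$ independent members tend to share a weak point, then a fixed small part of the attack set tends to contain a weak point of a single member. That part is a list of points for finite attacks (Lemma A.1) and a list of low-dimensional flats for MLPs (Lemmas A.2 and A.3). A single member cannot overfit much against so restricted an attacker (Lemmas A.4 and A.5).

### A.1 Lemma A.1 and Its Proof

**Lemma A.1.** *Let $E_1,\dots,E_N$ be i.i.d. random subsets of a set of size at most $k$. Let $r\ge2$ be an integer, $s=\lceil k^{2/r}\rceil$, and $p=\max_{|Z|\le s}\Pr[E_1\cap Z\ne\emptyset]$. The probability that some element lies in at least $r$ of the sets is at most $38(Np/r)^2$.*

*Proof.* Build $Z$ greedily, each time adding an element that most increases $\Pr[E_1\cap Z\neq\emptyset]$. Stop after $s$ steps or when all elements are used. The gains are nonincreasing and sum to at most $p$, so every $z$ satisfies

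$$\Pr[z\in E_1,\ E_1\cap Z=\emptyset]\le p/s.$$

Let $X$ count the sets that meet $Z$. If $X>r/2$, then $X\ge2$ and $X(X-1)\ge r^2/8$. Since $\mathbb E[X(X-1)]\le N^2p^2$, this event has probability at most $8(Np/r)^2$.

Otherwise, an element lying in $r$ sets lies in $u=\lceil r/2\rceil$ sets that miss $Z$. This is impossible if $r=2$, since then $Z$ contains every element. For $r\ge3$, its probability is at most

$$\min\Big\{1,\ k\binom Nu(p/s)^u\Big\}\le\min\{1,(2eNp/r)^u\}\le4e^2(Np/r)^2,$$

because $s^u\ge k$ and $u\ge2$. Finally, $8+4e^2<38$. ∎

### A.2 Lemma A.2 and Its Proof

Put $D=d+1$ and write $u=(u_0,\dots,u_d)\in\mathbb R^D$. Let $\mathcal L_0$ consist of the forms $u_0\pm u_c$ for $c\in[d]$. A *system* is a list $\mathcal L$ of at most $K$ linear forms that includes $\mathcal L_0$. Its cone is

$$P(\mathcal L)=\{u:\ell(u)>0\text{ for all }\ell\in\mathcal L\}.$$

A *frame* is a sequence $\Phi_0\subseteq\Phi_1\subseteq\cdots$, where $\Phi_q$ consists of at most $(9D^4)^q$ linear subspaces of dimension at most $q+1$. The *cost* of a cone in the frame is the least $q$ for which a member of $\Phi_q$ meets the cone.

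**Lemma A.2.** *To each collection of at most $N$ systems one can assign a set of at most $2^N(NK)^{O(D)}$ frames so that the following holds. Let $\mathcal L_1,\dots,\mathcal L_r$, with $r\le N$, be systems whose cones have a common point. Let $I\subseteq[r]$ contain each index independently with probability $2/3$. With probability at least $3/4$, some frame assigned to $(\mathcal L_i)_{i\in I}$ satisfies*

$$\sum_{j\notin I}\operatorname{cost}P(\mathcal L_j)\le20D.$$

*Proof.* Fix a common point $u^*$ and write $\bar\ell=\ell/\ell(u^*)$. Split $I$ by fair coins into $I_1$ and $I_2$, and put $I_3=[r]\setminus I$. Each index lies in each part with probability $1/3$.

If a random set $J$ contains each index independently with probability $\pi$, then any functions $\varphi_j$ satisfy

$$\mathbb E\sum_{j\notin J}\varphi_j(J\cup\{j\})=\frac{1-\pi}{\pi}\,\mathbb E\sum_{j\in J}\varphi_j(J).\tag{4}$$

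This follows term by term, by conditioning on $J\setminus\{j\}$.

**Step 1: Common coordinates.** Among the forms in $\mathcal L_0$ and in $\mathcal L_i$ for $i\in I_1$, choose a basis $F=(f_1,\dots,f_D)$ maximizing $|\det(\bar f_1,\dots,\bar f_D)|$. Express all normalized forms as vectors in the basis $(\bar f_a)$. By Cramer's rule, those from $\mathcal L_0$ and $I_1$ have all coordinates in $[-1,1]$.

Let $\Lambda=D^2NK$. For $j\notin I_1$, choose a basis of maximum absolute determinant among the vectors $\bar f_a$ and the vectors $\bar\ell/\Lambda$ with $\ell\in\mathcal L_j$. Let $F_j$ be the corresponding unnormalized forms, and let $O_j\subseteq[D]$ index the $f_a$ that were not chosen. By Cramer's rule, each $\ell\in\mathcal L_j$ has an expansion

$$\ell=\sum_{g\in F_j}c_g\,g,\qquad |c_g|\,g(u^*)\le\Lambda\,\ell(u^*).\tag{5}$$

We now show that few forms are exchanged. Define

$$Q_i=\sum_{\ell\in\mathcal L_i}\bar\ell\,\bar\ell^{\top},\qquad Q_J=Q_0+\sum_{i\in J}Q_i,\qquad\varphi_j(J)=\operatorname{tr}(Q_J^{-1}Q_j).$$

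The matrix $Q_0$ is positive definite, the traces do not depend on the choice of coordinates, and $\sum_{j\in J}\varphi_j(J)\le D$.

Let $A$ be the square matrix whose rows are the chosen vectors $\bar\ell/\Lambda$, restricted to the coordinates $O_j$. Each $\bar f_a$ with $a\in O_j$ has coefficients in $[-1,1]$ in the chosen basis. Restricting these expansions to $O_j$ shows that $A^{-1}$ has entries in $[-1,1]$, so $\|A^{-1}\|_2\le D$. Every vector $v$ supported on $O_j$ therefore satisfies

$$v^\top Q_jv\ge\frac{\Lambda^2}{D^2}\|v\|_2^2\ge NKD\,\|v\|_2^2\ge v^\top Q_{I_1}v.$$

By the Courant–Fischer theorem, at least $|O_j|$ eigenvalues of $Q_{I_1\cup\{j\}}^{-1}Q_j$ are at least $1/2$. The others are nonnegative, so $|O_j|\le2\varphi_j(I_1\cup\{j\})$. Equation (4) with $\pi=1/3$ gives

$$\mathbb E\sum_{j\notin I_1}|O_j|\le4D.\tag{6}$$

**Step 2: Constraints on ratios.** Fix $j\notin I_1$. For each $\ell\in\mathcal L_j$ with expansion (5), introduce the *comparison forms*

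$$|c_g|\,g-\frac{i}{2D\Lambda}\,|c_{g'}|\,g',\qquad g,g'\in F_j,\quad i=0,\dots,2D\Lambda.$$

Let $P_j'$ be the set of $u$ at which all $g\in F_j$ are positive, and at which every comparison form satisfies the weak inequalities ($\ge0$, $\le0$) that it satisfies at $u^*$. Clearly $u^*\in P_j'$.

We claim that $P_j'\subseteq P(\mathcal L_j)$. Given $\ell$, choose $g'$ maximizing $|c_{g'}|g'(u^*)$. Each ratio $|c_g|g/(|c_{g'}|g')$ lies in $[0,1]$ at $u^*$, and changes by at most $1/(2D\Lambda)$ between $u^*$ and any $u\in P_j'$. By (5),

$$\frac{\ell(u)}{|c_{g'}|g'(u)}\ge\frac1\Lambda-\frac{D}{2D\Lambda}>0.$$

This proves the claim.

In the coordinates $\xi_g=\ln g(u)$, $g\in F_j$, the set $P_j'$ is defined by *difference constraints* $\xi_g\ge\xi_{g'}+\text{constant}$. Comparison forms involving at most one basis element impose no restriction. Fourier–Motzkin elimination preserves this type of constraint. Eliminate the $|O_j|$ variables taken from $\mathcal L_j$, and regard the result as a finite set $\Gamma_j$ of difference constraints on $(\xi_1,\dots,\xi_D)$. Then:

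- **(a)** The vector $(\ln f_a(u^*))_a$ satisfies every $\Gamma_j$.
- **(b)** If $\xi$ satisfies $\Gamma_j$, some $u\in P(\mathcal L_j)$ has $f_a(u)=e^{\xi_a}$ for all $a\notin O_j$.

**Step 3: Longest paths.** Condition on $I_1$. For $J\subseteq[r]\setminus I_1$, form a directed multigraph on $\{0,\dots,D\}$. Each constraint $\xi_a\ge\xi_b+c$ of $\Gamma_i$, for $i\in J$, gives an arc $b\to a$ of length $c$, owned by $i$. Add unowned arcs $0\to a$ of length zero for $a\in[D]$. By (a), there is no cycle of positive length.

Let $\delta_J(b,a)$ be the longest-path length, with value $-\infty$ if there is no path. The vector $\delta_J(0,\cdot)$ satisfies $\Gamma_i$ for all $i\in J$. For each $J$, fix a longest-path tree rooted at $0$. Let $H_j(J)$ be the set of heads of its arcs owned by $j$. The tree has $D$ arcs, so $\sum_{j\in J}|H_j(J)|\le D$. For $j\in I_3$, put $H_j=H_j(I_2\cup\{j\})$. Equation (4) with $\pi=1/2$ gives

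$$\mathbb E\sum_{j\in I_3}|H_j|\le D.\tag{7}$$

Set $w_{ba}=\exp\delta_{I_2}(b,a)$. For $j\in I_3$, the vector $\xi=\delta_{I_2\cup\{j\}}(0,\cdot)$ satisfies $\Gamma_j$ and

$$e^{\xi_a}=\max_{b\in H_j\cup\{0\}}e^{\xi_b}\,w_{ba}\qquad(a\in[D]).\tag{8}$$

Concatenating paths gives "$\ge$". For equality, take the last vertex $b\in H_j\cup\{0\}$ on the tree path to $a$. No later arc of that path is owned by $j$.

**Step 4: The frame.** Take $H,O\subseteq[D]$ with $|H|+|O|\le q$, and positive numbers $(\lambda_b)_{b\in H}$. Put $\lambda_0=1$. Let $\beta(a)$ be the smallest $b\in H\cup\{0\}$ maximizing $\lambda_bw_{ba}$. Define $\Phi_q$ to consist of all the resulting subspaces

$$\big\{u:\ \exists\,\nu\in\mathbb R^{H\cup\{0\}}\text{ with }f_a(u)=\nu_{\beta(a)}w_{\beta(a)a}\text{ for all }a\notin O\big\}.$$

Each has dimension at most $q+1$. There are at most $(2D+1)^q$ choices of $(H,O)$. For each choice, $\beta$ is determined by the signs of at most $D^3$ affine functions of $\lambda$. Hence (F2) gives $|\Phi_q|\le(9D^4)^q$, and $\Phi$ is a frame.

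By (b) and (8), the cost of $P(\mathcal L_j)$ is at most $|O_j|+|H_j|$ for $j\in I_3$. By (6), (7) and Markov's inequality, with probability at least $3/4$,

$$\sum_{j\notin I_1}|O_j|+\sum_{j\in I_3}|H_j|\le20D.\tag{9}$$

**Step 5: Counting frames.** Assign to $(\mathcal L_i)_{i\in I}$ all frames obtained by this construction, over all splits and all $u^*\in P(\mathcal L_0)\cap\bigcap_{i\in I}P(\mathcal L_i)$, subject to $\sum_{i\in I_2}|O_i|\le20D$. Under (9), our frame is among them.

The coefficients $c_g$ in (5) depend only on $\ell$ and $F_j$. Given the systems indexed by $I$, a frame is therefore determined by the following data.

- The split of $I$, with at most $2^N$ choices.
- The basis $F$, with at most $((N+1)K)^D$ choices.
- The forms entering and leaving each $F_i$, $i\in I_2$. There are at most $40D$ in total, giving at most $(N(K+D)+1)^{40D}$ choices.
- The signs at $u^*$ of the comparison forms for $i\in I_2$. There are $(NK)^{O(1)}$ such forms, so (F2) gives $(NK)^{O(D)}$ choices.

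Since $K\ge D$, the product is at most $2^N(NK)^{O(D)}$. ∎

### A.3 Lemma A.3 and Its Proof

For an example $(x,y)$, an MLP $\mathbf h$ and a threshold $\eta$, define

$$E(\mathbf h,\eta)=\{z\in\mathcal B(x):\mu_{\mathbf h}(z,y)<\eta\}.$$

**Lemma A.3.** *Let $(\mathbf h^i,\eta^i)$, $i\in[N]$, be i.i.d., with $N\ge4$. Write $E_i=E(\mathbf h^i,\eta^i)$, and let $r$ be as in (3). There is a union $Z$ of at most $s$ flats of dimension at most $q$, where*

$$q=O(d/N),\qquad\ln s=O\big((1+dL/N)\log W\big),$$

*such that $\Pr[\text{some point lies in at least }r\text{ of the }E_i]=O\big(\Pr[E_1\cap Z\ne\emptyset]^2\big)$.*

*Proof.* If $r<32$, then $N<96$. Take $Z=\mathbb R^d$ and apply Lemma A.1 with $k=1$ to the events $E_i\ne\emptyset$. From now on assume $r\ge32$, and put $q=\lfloor240D/r\rfloor$.

**From networks to systems.** For $u\in P(\mathcal L_0)$, write $z(u)=x+\varepsilon(u_1,\dots,u_d)/u_0$. Fixing an activation pattern makes all pre-activations and logits affine in $z$. Given such a pattern and a class $c\ne y$, form a system from $\mathcal L_0$ and the homogenized versions of

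- each pre-activation that is not identically zero, signed according to the pattern;
- the function $\eta-o_y+o_c$.

This system has at most $K=4W$ forms. By induction over the layers, each $u$ in its cone satisfies $z(u)\in E(\mathbf h,\eta)$.

Suppose that $r$ of the $E_i$ intersect. They are relatively open in $\mathcal B(x)$. Hence they share an interior point that avoids the zero sets of the finitely many nonzero affine pre-activations. Its activation patterns, with suitable classes $c$, give $r$ systems whose cones intersect.

**A finite set of frames.** Independently of the networks, let $I\subseteq[N]$ contain each index with probability $2/3$. Collect the frames of Lemma A.2 over all subsets of $I$, all jointly attained activation patterns of their networks, and all choices of competing classes. Call this set $\mathfrak F$. It depends only on $I$ and the pairs $(\mathbf h^i,\eta^i)$ with $i\in I$. Applying (F2) layer by layer bounds the number of joint patterns by $(2NW+1)^{dL}$. Thus

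$$|\mathfrak F|\le k_*:=(4C)^N(NW)^{O(dL)}.$$

Each subspace in $\Phi_q$ that meets $\{u_0=1\}$ gives a flat of dimension at most $q$ in input space. For $j\notin I$, let $E_j'\subseteq\mathfrak F$ consist of the frames for which one of these flats meets $E_j$.

Fix networks for which $r$ of the $E_i$ intersect, and choose $r$ systems as above. By Chebyshev's inequality, at least $r/6$ of their indices lie outside $I$ with probability at least $1-8/r\ge3/4$. By Lemma A.2, with probability at least $3/4$, the indices outside $I$ have total cost at most $20D$ in some frame. In that case fewer than $r/12$ have cost above $240D/r$. So, with probability at least $1/2$ over $I$, one frame lies in at least $r'=\lceil r/12\rceil\ge2$ of the $E_j'$.

**Reducing the list.** Given $I$ and the pairs it indexes, the $E_j'$ are i.i.d. Put

$$s=\lceil k_*^{2/r'}\rceil(9D^4)^q.$$

Let $p$ be the supremum of $\Pr[E_1\cap Z\neq\emptyset]$ over unions of at most $s$ flats of dimension at most $q$. By Lemma A.1 and the preceding paragraph,

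$$\Pr[\text{some point lies in at least }r\text{ of the }E_i]\le2\cdot38\,(Np/r')^2=O(p^2).$$

Choose $Z$ attaining at least $p/2$. Finally, $\ln s=O(\log C+(dL/N)\log(NW))$. This has the stated order, because $C,d,L\le W$ and $\ln N\le\ln(dL)+N/(dL)$. ∎

### A.4 Lemma A.4 and Its Proof

A *test* consists of an example and a flat. It *fires* on $(\mathbf h,\eta)$ if the flat meets the set $E(\mathbf h,\eta)$ of that example.

**Lemma A.4.** *Any $M$ tests with flats of dimension at most $q\le d$ have at most $\big(M\,W^{O(1+qL)}\big)^{(W+1)L}$ firing patterns.*

*Proof.* Parametrize each flat affinely by $\lambda\in\mathbb R^q$. We partition the space $\mathbb R^{W+1}$ of parameters and thresholds in $L$ stages. After stage $l<L$, each cell will determine, for each flat, which activation patterns of the first $l$ layers are attained on it. By (F2), there are at most $(2W+1)^{ql}$ such patterns per flat.

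For stage $l+1$, fix a cell, a test and one attained pattern. List the following affine functions of $\lambda$: the constant $1$, the $2d$ constraints defining $\mathcal B(x)$, and the pre-activations up to layer $l+1$ under this pattern. At the last stage, use the functions $\eta-o_y+o_c$, $c\neq y$, for the output layer.

The coefficient matrix has at most $4W$ rows and $q+1$ columns. Its entries are polynomials of degree at most $L$ in the parameters and $\eta$. It has at most $(8W+2)^{q+1}$ minors, each of degree at most $L(q+1)$.

Refine the cell by the signs of these minors, over all tests and attained patterns. By (F4), each new cell determines the attained sign vectors of every list; the constant row identifies those that come from affine points. It therefore determines the next layer's patterns or, at the last stage, which tests fire. By (F3), each stage multiplies the number of cells by at most $\big(MW^{O(1+qL)}\big)^{W+1}$. ∎

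### A.5 Lemma A.5 and Its Proof

**Lemma A.5.** *Let $B$ be a uniformly random subset of $[n+1]$, and let $Y$ be a jointly distributed subset. Let $V,s\ge1$. Suppose that $Y\cap J$ has at most $(ems/V)^V$ possible values whenever $|J|=m\ge V$. Put*

$$p_t=\Pr[t\in Y\mid t\notin B],\qquad\hat p_t=\Pr[t\in Y\mid t\in B].$$

*Then $\sum_{t:\,p_t>4\hat p_t}p_t^2=O(V(1+\ln s))$.*

*Proof.* Let $a=2+2\ln s$ and $v=aV$. Since $\ln(as)\le a-1$, we have $(ems/V)^V\le(em/v)^v$ for $m\ge v$.

Every fixed set $A$ satisfies $\mathbb E\big[(3/2)^{|A\setminus B|}(1/2)^{|A\cap B|}\big]=1$. Sum this over the possible values of $Y\cap J$ and apply Jensen's inequality. For $|J|=m\ge v$, we obtain

$$\frac12\sum_{t\in J}\big(p_t\ln\tfrac32-\hat p_t\ln2\big)\le v\ln(em/v).$$

An index with $p_t>4\hat p_t$ contributes at least $p_t/9$ to the left side. Order these indices by decreasing $p_t$, and take the first $m$ as $J$. The $m$-th value is then at most $9(v/m)\ln(em/v)$ for $m\ge v$. This bound decreases in $m$, so the sum of squares is at most

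$$\lceil v\rceil+81v\int_1^\infty\frac{(1+\ln u)^2}{u^2}\,du\le407v.\qquad∎$$

### A.6 Proof of Theorem 4.1 and Theorem 5.2(1)

Fix a sample $T=((x_t,y_t))_{t\le n+1}$. Let $B$ index a bag of $T$, and let $\mathbf h$ be trained on that bag. Let $\pi_t$ be the probability that the ensemble trained on $T$ without example $t$ can be attacked at that example. The members of this ensemble are independent copies of $\mathbf h$ conditioned on $t\notin B$.

**Case I: Finite attack sets.** Apply Lemma A.1, with $r$ from (3), to the weak points in $\mathcal B(x_t)$ under this conditional law. It gives a set $Z_t$ of at most $s=\lceil k^{2/r}\rceil$ points. Let $Y$ contain $t$ when $(z,y_t)$ is weak for $\mathbf h$ at some $z\in Z_t$. Then $\pi_t=O(p_t^2)$.

The sets $Z_t$ are fixed given $T$. By (F1), Lemma A.5 applies, and its bound is $O(v_*)$ with

$$v_*=V\big(1+(\log k)/N\big).$$

**Case II: MLPs.** Let $\eta(\mathbf h)$ be the smallest among $\kappa+1$ and those numbers $\min_{z\in\mathcal B(x_t)}\mu_{\mathbf h}(z,y_t)$ that exceed $\kappa$. The set $E_t(\mathbf h,\eta(\mathbf h))$ of example $t$ contains all its weak points. By compactness, it is empty whenever $\mathbf h$ fits that example.

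Apply Lemma A.3 under the conditional law to obtain a union of flats $Z_t$. Let $Y$ contain $t$ when $E_t(\mathbf h,\eta(\mathbf h))$ meets $Z_t$. Again $\pi_t=O(p_t^2)$.

For $|J|=m$, the set $Y\cap J$ is determined by at most $ms$ tests. By Lemma A.4, Lemma A.5 applies with $V=(W+1)L$ and with $s$ replaced by $sW^{O(1+qL)}$. Its bound is $O(v_*)$ with

$$v_*=WL\log W\,(1+dL/N).$$

**Risk Bound.** In both cases $\pi_t\le\sqrt{\pi_t}=O(p_t)$, so $\pi_t=O(\hat p_t)$ whenever $p_t\le4\hat p_t$. Lemma A.5 controls the remaining indices. Therefore

$$\sum_t\pi_t=O\Big(\sum_t\hat p_t+v_*\Big).$$

Here $\sum_t\hat p_t=2\,\mathbb E|Y\cap B|$, and $\mathbf h$ fits no example indexed by $Y$. Now draw $T\sim\mathcal D^{n+1}$. Each $\pi_t$ has expectation $\mathbb E\,R(\mathbf h_e)$. Dividing by $n+1$ gives $\mathbb E\,R(\mathbf h_e)=O(\tau_n+v_*/n)$. ∎

### A.7 Lemma A.6 and Its Proof

Both lower bounds reduce to the classical argument about unseen examples.

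**Lemma A.6.** *Let $(e_{i,0},e_{i,1})$, $i\in[m]$, be $m\ge2$ pairs of examples. Suppose that, for each $\sigma\in\{0,1\}^m$, some base classifier fits all $e_{i,\sigma_i}$. Suppose also that every permitted ensemble can be attacked on at least one example of each pair. Then every learner returning a permitted ensemble has expected risk at least $\frac1{16}\min\{1,m/n\}$ on some realizable distribution.*

*Proof.* Draw $\sigma$ uniformly. Give mass $\rho=\min\{1/m,1/(2n)\}$ to $e_{i,\sigma_i}$ for each $i\ge2$, and the remaining mass to $e_{1,\sigma_1}$. Each pair $i\ge2$ is unseen with probability at least $1/2$. Given that it is unseen, $\sigma_i$ is uniform and independent of the output, so the output can be attacked on $e_{i,\sigma_i}$ with probability at least $1/2$. The risk averaged over $\sigma$ is at least $(m-1)\rho/4$, which gives the claim. ∎

### A.8 Proof of Theorem 5.1

Rescale the inputs so that $\varepsilon=1$. Put

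$$b=\max\{1,\lfloor d/(2N)\rfloor\}\ge\tfrac15(1+d/N),\qquad m_0=\lfloor w/4\rfloor.$$

**Examples.** For $j,j'\in[m_0]$, $i\in[b]$ and $a\in\{0,1\}$, take an input $x_{j,j',i,a}$ with label $1$. Its first $\lceil d/2\rceil$ coordinates encode $j$, $j'$ and $(i,a)$ in binary, using the values $\pm2$. The width condition ensures that at most $3d/8$ bits are needed. Its remaining coordinates are zero. Among them, reserve $\min\{N,\lfloor d/2\rfloor\}$ disjoint *slots* of $b$ coordinates each.

**Networks.** A member of $\mathcal H_N$ is indexed by a table $\Theta\in\{0,\dots,2^b-1\}^{m_0\times m_0}$. On the attack balls of these examples, its five hidden layers compute the following quantities, passing along the nonnegative values needed later.

1. For each coordinate, $|z_c|$ and $\beta_c=\operatorname{ReLU}(z_c+\frac12)-\operatorname{ReLU}(z_c-\frac12)$. This recovers the encoded bits exactly.
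2. The indicators $I_j$, $I'_{j'}$ and $I''_{i,a}$ of the encoded indices. Each is the ReLU of one minus a Hamming distance.
3. The units $\operatorname{ReLU}\big(\sum_j\Theta_{jj'}I_j-2^b(1-I'_{j'})\big)$. Their sum $\theta$ is the addressed table entry.
4. For each slot $l$, the mismatch $\Delta_l=\big|\sum_{c\le b}2^{c-1}\beta_{l,c}-\theta\big|$.
5. For all $l,i,a$, the unit
$$\operatorname{ReLU}\Big(I''_{i,a}-2\sum_{c\le b}(1-|z_{l,c}|)-\Delta_l-|\beta_{l,i}-a|\Big).$$

The last absolute value is affine in $\beta_{l,i}\in[0,1]$. No layer needs more than $\max\{4d,2m_0+2d\}\le w$ units. Let $G$ be the sum of the fifth-layer units. Any further hidden layers pass $G$ along, and the logits are $(2,5G)$.

Consider the ball around $x_{j,j',i,a}$. A positive fifth-layer unit forces $|z_{l,c}|>1/2$ throughout its slot. The $\beta_{l,c}$ are then bits, they encode $\Theta_{jj'}$, and the $i$-th one differs from $a$. So, if the $i$-th bit of $\Theta_{jj'}$ equals $a$, then $G=0$ on the ball and the network fits the example. Otherwise, writing $\Theta_{jj'}$ into any slot with entries $\pm1$ gives $G\ge1$.

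Pair the examples that differ only in $a$. There are $m_0^2b=\Omega(w^2(1+d/N))$ pairs, and any choice of one example per pair is fitted by some table.

**Average Combiner.** Each member fits exactly one example of a pair. For one of the two examples, the members that do not fit it therefore have total weight at least $1/2$. Write their table entries into separate slots. If $N>d/2$, then $b=1$ and these entries coincide, so one slot suffices. All these members now have $G\ge1$ at the same input.

With hard outputs, class $2$ receives weight at least $1/2$. With softmax outputs, the score of class $1$ is at most

$$\frac12\Big(\frac1{1+e^{-2}}+\frac1{1+e^{3}}\Big)<\frac12.$$

In either case the attack succeeds, and Lemma A.6 proves part 1.

**Max Combiner.** Use $\mathcal H_1$, and attack the first member on the example it does not fit. With hard outputs, class $2$ receives score $1$. With softmax outputs, it receives at least $1/(1+e^{-3})$, while no member gives class $1$ more than $1/(1+e^{-2})$. The attack succeeds for any number of members, and Lemma A.6 proves part 2. ∎

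### A.9 Proof of Theorem 5.2(2)

The class of all binary functions on $V$ inputs, with $\mathcal B(x)=\{x\}$, gives $V$ pairs for Lemma A.6: pair the two labelings of each input.

Now let $b=\lfloor\log_2k/(5N)\rfloor$ and suppose that $b\ge1$. Put $t=\lceil\log_2(2N)\rceil\le N$. We construct a random block with $bt$ pairs and VC dimension below $6t$.

**Construction.** The classifiers are indexed by $\sigma\in\{0,1\}^{bt}$, and the examples are $(x_{i,a},1)$ for $i\in[bt]$ and $a\in\{0,1\}$. The set $\mathcal B(x_{i,a})$ contains $x_{i,a}$, where all classifiers are correct, and $2^{4bN}$ further points of its own. Its size is at most $k$. If $\sigma_i=a$, classifier $\sigma$ is correct on all these points. Otherwise it errs on each further point with probability $2^{-b}$. All choices are independent.

**Common Errors.** Fix an example $x_{i,a}$ and at most $N$ classifiers with $\sigma_i\neq a$. They lack a common error in its attack set with probability at most

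$$(1-2^{-bN})^{2^{4bN}}\le\exp(-8^{bN}).$$

There are at most $2bN\cdot2^{(bN)^2}$ such choices. So all of them have a common error with probability greater than $1/2$.

**VC Dimension.** There are at most $2^{5bN}$ points at which errors can occur. Shattering $6t$ of them requires distinct classifiers for $2^{6t-1}$ specified patterns, each with at least $3t$ errors. A given classifier realizes such a pattern with probability at most $2^{-3bt}$. The probability that any $6t$ points are shattered is therefore at most

$$2^{30bNt}\big(2^{bt}\,2^{-3bt}\big)^{2^{6t-1}}=2^{bt(30N-2^{6t})}<\tfrac12.$$

Hence some block has both properties.

**Risk Bound.** Take the product of $\lfloor V/(6t)\rfloor$ copies of this block on disjoint inputs. It has VC dimension at most $V$ and at least $bV/12$ pairs. In any weighted average of $N$ members, each pair has an example $x_{i,a}$ for which the members with $\sigma_i\ne a$ have weight at least $1/2$. Their common error is a successful attack.

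The better of the two constructions thus satisfies Lemma A.6 with

$$m\ge\max\{V,\ bV/12\}\ge\frac V{66}\Big(1+\frac{\log_2k}{N}\Big).\qquad∎$$

## B A Toy Example for Lemma A.3

This example shows why flats are needed. Split $d=Nq$ coordinates into $N$ blocks of size $q$. Each member picks a uniformly random block and a uniformly random target in $[-1,1]^q$. It is weak exactly where that block is within distance $\zeta$ of the target. On average, the members occupy at least $(1-1/e)N$ distinct blocks, and the attacker can reach one member's target in every occupied block at once.

As $\zeta\to0$, a list of points of any fixed length meets a member's weak set with vanishing probability. The same holds for flats of dimension below $q$. However, the single flat on which all $N$ blocks are equal meets every weak set, and its dimension is $q=d/N$.
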